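# Model-Free Learning Can Need Polynomially More Samples Than Certainty Equivalence in Tabular MDPs, Even on a Rapidly Mixing Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic approximation (SA) algorithm such as $Q$-learning uses each sample once and keeps only its iterate. This paper shows that discarding the data can have a polynomial cost in samples, whatever the update rule. For every $\delta\in(0,1/2)$ and all large $n$, we construct a family of discounted single-agent Markov decision processes (MDPs) with three actions and polynomially many states. The data form one trajectory of the uniform behavior policy, which has constant mixing time and coverage within a constant factor of the best possible. Solving the empirical MDP gives a near-optimal $Q$-function and policy from $n$ samples per state-action pair. In contrast, any algorithm that retains $B\in[1,n]$ bits per pair needs $n^{3/2-\delta}/\sqrt B$ samples per pair to reach an error of one third of the effective horizon $H$. On this family, $4n^{3/2}/\sqrt B$ samples per pair suffice. Thus certainty equivalence uses about $H^{2/3}$ samples per pair where every algorithm with nearly linear memory needs about $H$. The result assumes a fixed behavior policy and compares algorithms on the same instances. It does not separate minimax rates over all MDPs.

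**Keywords:** Markovian stochastic approximation • finite-sample analysis • memory lower bounds • experience replay • reinforcement learning

## 1. Introduction

There are two standard ways to solve a Bellman equation whose transition probabilities are unknown. One is to estimate the probabilities and solve the estimated equation, which is called *certainty equivalence*. The other is to run a stochastic approximation (SA) recursion

$$x_{t+1}=x_t+\alpha_t\big(F(x_t,Y_t)-x_t\big),\tag{1}$$

where $\{Y_t\}$ is the Markov chain of observed transitions. The second approach is called *model-free*, because nothing is stored except the iterate.

Chen et al. (2023) bounded the mean-square error of Algorithm (1) whenever the expected operator is a contraction in some norm. Their theorem covers much of value-based reinforcement learning (RL). They noted that the resulting bound for $Q$-learning is not sharp, and attributed this to structure that a general analysis leaves unused. Better analyses and better recursions do improve the bound.

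This leaves a question about the format of Algorithm (1) itself. Suppose that a trajectory is long enough for certainty equivalence to solve a given Markov decision process (MDP). Can some recursion with a small iterate solve it from a trajectory of comparable length? We show that the answer is no in general, even with very favorable mixing and coverage.

### 1.1. Main Contributions

Write $H=1/(1-\gamma)$ for the effective horizon. Sample sizes and memory are stated per state-action pair, that is, divided by $|\mathcal S||\mathcal A|$.

**1.1.1. A Lower Bound for Every Bounded-Memory Algorithm.** For each $\delta\in(0,1/2)$ and large $n$, we construct MDPs that certainty equivalence solves to accuracy $\delta H$ from $n$ samples per pair. The samples come from one trajectory of the uniform behavior policy. An algorithm with $B\in[1,n]$ bits per pair needs $n^{3/2-\delta}/\sqrt B$ such samples per pair to reach accuracy $H/3$, for either the $Q$-function or the policy. The algorithm may know the family and use unlimited computation.

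**1.1.2. A Matching Tradeoff and the Need for Replay.** An algorithm designed for this family succeeds with $B$ bits and $4n^{3/2}/\sqrt B$ samples per pair. Hence the tradeoff on the family is determined up to a factor $4n^\delta$ for all $B\in[1,n]$. In particular, matching the sample size of certainty equivalence requires more than $n^{1-2\delta}$ bits per pair, which is nearly the size of the whole data set.

### 1.2. Summary of Our Technical Approach

**1.2.1. Hiding a Path in the Transition Probabilities.** Our MDP consists of many identical rooms, each with $D\approx n$ levers and $D$ doors. Pulling a lever offers a random door. Along one hidden path of $K\approx\sqrt D$ rooms, one lever per room favors the door that leads toward the goal. A limit on the number of attempts makes this path the only reliable route.

Certainty equivalence estimates all levers simultaneously. An algorithm with little memory can examine only a small fraction of the rooms at a time. It can work outward from the goal, but then each further room needs new data.

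**1.2.2. From a One-Step Inequality to a Lower Bound.** We must show that no encoding of the data does much better. All rooms are sampled at all times, so the order of the data cannot be used against the algorithm.

We cut the trajectory into segments and compare it with an ideal process in which the undiscovered part of the path is redrawn for every segment. The main step bounds the squared Hellinger distance that one segment creates between the two memory states. The Efron–Stein inequality reduces this to changing one symbol of the path, and an entropy argument bounds the effect of that change by about $B/D$. With $L$ segments and $O(L)$ hidden symbols, the total is about $L^2B/D$. This is small until $L\approx\sqrt{D/B}$.

### 1.3. Related Literature

The sample complexities of the two approaches were compared by Kearns and Singh (1998), and the worst-case rates have since moved toward each other. With a generative model, model-based methods attain the minimax rate $\tilde O(H^3/\epsilon^2)$ per pair (Azar et al. 2013, Li et al. 2020a). Variance-reduced methods attain it with nearly linear memory for $\epsilon=O(\sqrt H)$ (Jin et al. 2024), and Li et al. (2020b) treat Markovian samples. Two recent preprints address the remaining worst-case gaps (Zurek and Chen 2026, arXiv:2612.20059). Variance reduction also attains instance-dependent optimal rates after a burn-in that is polynomial in $H$ (Khamaru et al. 2021, Mou et al. 2022). Our instances are solved by certainty equivalence with far fewer than $H$ samples per pair, so there is no conflict with these results.

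The closest negative results restrict algorithms in other ways. Li et al. (2021) prove that $Q$-learning itself is not minimax optimal. Sun et al. (2019) separate the two approaches under function approximation by limiting how states are observed. Tu and Recht (2019) compare specific methods in linear-quadratic control. Bresler et al. (2020) and Szlak and Shamir (2021) show that experience replay (Lin 1992) helps particular algorithms. We know of no earlier separation that covers all bounded-memory algorithms for single-agent tabular MDPs under one rapidly mixing behavior policy.

Our proof draws on memory-sample lower bounds (Shamir 2014, Braverman et al. 2016, Raz 2016). Detecting a single favored door is a version of the needle problem (Andoni et al. 2008, Crouch et al. 2016, Lovett and Zhang 2023). Linking the needles follows the idea of pointer chasing (Nisan and Wigderson 1993), which Chakrabarti et al. (2008) studied for randomly allocated data. Other borrowed tools are credited where they are used.

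## 2. Finite-Sample Analysis Under a Memory Constraint

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, an unknown kernel $P$, known rewards in $[0,1]$, and discount factor $\gamma=1-1/H$. Policies are stationary and may be randomized. An estimate $\hat Q$ is *$\epsilon$-accurate* if $\|\hat Q-Q^*\|_\infty\le\epsilon$. A policy $\pi$ is *$\epsilon$-optimal* if $V^\pi\ge V^*-\epsilon$ at every state. The data are the transitions $Y_t=(S_t,A_t,S_{t+1})$ of one trajectory.

All our instances satisfy the following strong form of the exploration condition in Chen et al. (2023, Assumption 7).

**Assumption 1 (Mixing and Coverage).** *The behavior policy is uniform on $\mathcal A$. From any initial state, the law of $S_t$ is within total variation distance $(2/3)^t$ of the stationary distribution. Every state-action pair has stationary probability at least $2/(9|\mathcal S||\mathcal A|)$.*

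**Definition 1.** A *learner with $B$ bits per pair* has a state $x_t$ of at most $B|\mathcal S||\mathcal A|$ bits, with $x_0$ fixed, and updates it by
$$x_{t+1}=G_t(x_t,Y_t,\rho).$$
The maps $G_t$ are arbitrary, and $\rho$ is a random tape independent of the data. After a fixed number $N$ of transitions, the learner outputs an estimate and a policy as arbitrary functions of $(x_N,\rho)$.

**Definition 2.** *Certainty equivalence* forms the kernel $\hat P$ of empirical transition frequencies, with a self-loop at any unvisited pair. It outputs the optimal $Q$-function of $\hat P$ and any optimal policy of $\hat P$.

Throughout, $\delta\in(0,1/2)$ is fixed and $n\to\infty$. The symbols $O$, $\Omega$, and $o$ depend only on $\delta$. Logarithms are natural unless a base is shown, and $[D]=\{1,\dots,D\}$.

### 2.1. A Family of MDPs with a Hidden Path

Define the constants
$$J=\lceil5/\delta\rceil,\qquad m=2J^2,\qquad w=4J^2+2.$$
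Let $D$ be the largest power of two not exceeding $n/\log^4n$, and set
$$R=D^{1/J^2},\qquad q=\frac{\sqrt R}{D},\qquad K=2w\lfloor D^{1/2-2/J}\rfloor+1,\qquad H=KD.$$

**2.1.1. States and Transitions.** There is a *goal* state, a *restart* state $\bot$, and a *room* for each word $v\in[D]^w$. For each number of *lives* $j\in[m]$, room $v$ contains a complete binary tree with $D-1$ nodes and $D$ *door states* $(v,j,o)$, $o\in[D]$. Thus $|\mathcal S|=mD^w(2D-1)+2$.

Let $z_0=(1,\dots,w)$. The *entrance* $e(v)$ is the goal if $v=z_0$. Otherwise it is the root of room $v$ with $m$ lives. Write $v\circ o=(v_2,\dots,v_w,o)$.

The reward is one at the goal and zero elsewhere, and the trajectory starts at $\bot$. The actions are $0$, $1$, and *reset*.

- Reset leads to $\bot$ from every state.
- At $\bot$, actions $0$ and $1$ lead to a uniformly random state other than $\bot$. At the goal, they stay at the goal.
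- At a tree node that is not a leaf, actions $0$ and $1$ lead to the two children.
- Each tree has $D$ pairs consisting of a leaf and an action in $\{0,1\}$. These are the *levers* $(v,j,i)$, $i\in[D]$. A lever leads to a random door state $(v,j,o)$, as specified below.
- At $(v,j,o)$, action $1$ leads to $e(v\circ o)$. Action $0$ *retries*. It leads to the root of room $v$ with $j$ lives with probability $1-q$, and to the root with $j-1$ lives with probability $q$. Losing the last life leads to $\bot$.

An *attempt* starts at a root and ends at the next visit to a root or on leaving the room. It takes at most $1+\log_2D$ steps.

**2.1.2. The Hidden Path.** A *cell* is a tuple $(v,j,i,o)$. The unknown parameter is $\omega=(\omega_1,\dots,\omega_K)$, where $\omega_k=(\sigma_k,i_k)\in[D]^2$. Put $(\sigma_0,\sigma_{-1},\dots,\sigma_{1-w})=(1,\dots,w)$, and for $k\in[K]$ define
$$z_k=(\sigma_k,\sigma_{k-1},\dots,\sigma_{k-w+1}),\qquad U_k=\{(z_k,j,i_k,\sigma_{k-w}):j\in[m]\}.$$
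The cells of $U(\omega)=\bigcup_kU_k$ are *planted*. Under the kernel $P_\omega$, lever $(v,j,i)$ leads to $(v,j,o)$ with probability proportional to
$$1+R\cdot\mathbf 1\{(v,j,i,o)\in U(\omega)\}.$$
Because $z_k\circ\sigma_{k-w}=z_{k-1}$, the planted cells trace a path to the goal.

Call $\omega$ *admissible* if $\sigma_{1-w},\dots,\sigma_K$ are distinct. A uniform $\omega$ is admissible with probability at least $1-(K+w)^2/D=1-o(1)$. Our family is
$$\mathcal M=\{P_\omega:\omega\text{ admissible}\}.$$
Let $\nu$ denote the stationary law of $Y_t$ under the uniform behavior policy.

**Proposition 1 (Proof in Appendix A).** *Every $P\in\mathcal M$ has the following properties for large $n$.*

*(1) Assumption 1 holds. Every possible transition $y$ has $\nu(y)\ge1/(9D|\mathcal S||\mathcal A|)$, and every lever has stationary probability at most $1/|\mathcal S|$.*

*(2) We have $V^*(e(z_k))\ge(1-o(1))H$ for $0\le k\le K$. At $\bot$ and at every other entrance, $V^*=o(H)$.*

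*(3) Let $P'$ be a kernel with $e^{-\xi}P\le P'\le e^{\xi}P$ entrywise, where $0\le\xi\le\log2$. Then $\|V^\pi_{P'}-V^\pi_P\|_\infty\le(O(\xi)+o(1))H$ for every policy $\pi$.*

Part (3) is the reason these instances are easy for certainty equivalence. Relative errors in the kernel do not accumulate along the path.

### 2.2. A One-Step Hellinger Inequality

We represent one segment of data by Poisson counts. Let $\mu=D^{-2/J}$. Under the parameter $\omega$, let $X=(X_c)$ have independent Poisson coordinates indexed by cells. The mean is $\mu(1+R)$ on $U(\omega)$ and $\mu$ elsewhere. For probability vectors, write
$$\operatorname{Hel}^2(p,p')=\sum_x\big(\sqrt{p(x)}-\sqrt{p'(x)}\big)^2.$$

**Proposition 2 (Proof in Section 2.4.1).** *Let $g$ be a function with at most $2^M$ values, and let $p_\omega$ be the law of $g(X)$ under $\omega$. Let $I=[k_1,k_2]$ be an integer interval with $w<k_1\le k_2\le K-w$. Suppose that the coordinates of $\omega$ in $[k_1-w,k_2+w]$ are independent and uniform, and that the others are fixed. If $\omega'$ is obtained by independently redrawing the coordinates in $I$, then*
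$$\mathbb E\operatorname{Hel}^2(p_\omega,p_{\omega'})=O\!\left(|I|\Big(\frac1D+\frac{MD^{3/J}}{D^{w+2}}\Big)\right).$$

The ratio $M/D^{w+2}$ is, up to a constant, the memory available per cell. The margin of $w$ random coordinates on each side prevents $g$ from concentrating its memory on the relevant rooms.

### 2.3. The Tradeoff Between Samples and Memory

**Theorem 1.** *Fix $\delta\in(0,1/2)$ and let $n$ be sufficiently large. The MDPs in $\mathcal M$ have three actions, $n^{O(1)}$ states, and effective horizon $H\in[n^{3/2-\delta},n^{3/2}]$. They satisfy Assumption 1. For data from the uniform behavior policy and every $B\in[1,n]$, the following hold.*

*(1) On every member of $\mathcal M$, certainty equivalence with $n|\mathcal S||\mathcal A|$ transitions returns a $\delta H$-accurate estimate and a $\delta H$-optimal policy with probability at least $1-\delta$.*

*(2) Consider any learner with $B$ bits per pair that observes*
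$$N\le\frac{n^{3/2-\delta}}{\sqrt B}\,|\mathcal S||\mathcal A|$$
*transitions. On some member of $\mathcal M$, with probability at least $1-\delta$, its estimate is not $H/3$-accurate and its policy is not $H/3$-optimal.*

*(3) There is a learner with $B$ bits per pair that observes at most $4n^{3/2}B^{-1/2}|\mathcal S||\mathcal A|$ transitions and, on every member of $\mathcal M$, returns $Q^*$ and an optimal policy with probability at least $1-\delta$.*

**Remark 1.** The lower bound is not caused by dependence among the samples. Keeping one transition in every $O(\log n)$ gives a sequence within total variation distance $o(1)$ of independent draws from $\nu$. Inequality (5) below has polynomial slack, which absorbs this factor. Hence part (2) also holds for independent draws from $\nu$.

**Remark 2.** It matters that the learner does not choose its samples. With a generative model, it could examine the levers one at a time. The kernels are also sparse, so the memory threshold is about $n$ bits per pair rather than $|\mathcal S|$. Accordingly, "model-free" here means nearly linear memory, as in Jin et al. (2024). It does not mean the weaker requirement of $o(|\mathcal S|^2|\mathcal A|)$ memory in Strehl et al. (2006).

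### 2.4. Proof of Theorem 1(2)

We first prove the one-step inequality. We then simulate the trajectory from Poisson counts, sum the one-step bounds, and show that the output fails. The following two lemmas are proved in Appendix B. The second is a simple version of the Hellinger chain rule of Jayram (2009).

**Lemma 1.** *Let $P\in\mathcal M$, and let $E$ be a set of transitions with $N\nu(E)\ge(\log n)^4/9$. From any initial state, the number of times $t<N$ with $Y_t\in E$ is $(1\pm(\log n)^{-1/2})N\nu(E)$, except with probability $\exp(-\Omega(\log^2n))$.*

**Lemma 2.** *Let $\mathbb P$ and $\mathbb Q$ be laws of $(Z_0,\dots,Z_T)$ with the same marginal for $Z_0$. For $b\ge1$, suppose that $Z_b$ is finite-valued, with conditional laws $p_b$ and $q_b$ given the past. If $\eta=\mathbb E_{\mathbb Q}\sum_b\operatorname{Hel}^2(p_b,q_b)$, then $\|\mathbb P-\mathbb Q\|_{\rm TV}\le3\eta^{1/3}$.*

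**2.4.1. Proof of Proposition 2.** Let $\omega^{(k)}$ be $\omega$ with coordinate $k$ redrawn. For a function $f$ of independent coordinates, the Efron–Stein inequality (Efron and Stein 1981, Steele 1986) states that
$$\operatorname{Var}f\le\tfrac12\sum_k\mathbb E\big(f(\omega)-f(\omega^{(k)})\big)^2.$$
Apply it to $f=\sqrt{p_\omega(x)}$, conditionally on the coordinates outside $I$, and sum over $x$. This gives
$$\mathbb E\operatorname{Hel}^2(p_\omega,p_{\omega'})\le\sum_{k\in I}\mathbb E\operatorname{Hel}^2(p_\omega,p_{\omega^{(k)}}).\tag{2}$$

Fix $k\in I$. The set $U_l$ depends only on $i_l$ and $\sigma_{l-w},\dots,\sigma_l$. Divide the levels $l\in[K]$ into three groups:

- *inner* levels, with $l\in[k,k+w]$;
- *neighboring* levels, with $l\in[k-w,k-1]\cup[k+w+1,k+2w]$;
- *far* levels, which are all the others.

Let $U_{\rm in}$, $U_{\rm nb}$, and $U_{\rm far}$ be the corresponding unions of the $U_l$. Let $p^\circ$ be the law of $g(X)$ when only $U_{\rm nb}\cup U_{\rm far}$ is planted. It does not depend on $\omega_k$, so the triangle inequality gives
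$$\mathbb E\operatorname{Hel}^2(p_\omega,p_{\omega^{(k)}})\le4\,\mathbb E\operatorname{Hel}^2(p_\omega,p^\circ).\tag{3}$$

*Conditioning.* Condition on all of $\omega$ except $\sigma_{k-w},\dots,\sigma_{k+w}$ and $i_k,\dots,i_{k+w}$. This fixes $U_{\rm far}$. It also fixes the set $C$ consisting of $U_{\rm far}$ and of all cells whose lever index is $i_l$ for some neighboring level $l$. Note that $U_{\rm nb}\subseteq C$.

For each inner level $l$, the triple $(z_l,i_l,\sigma_{l-w})$ is still uniform on $[D]^{w+2}$. Therefore, for every cell $c$,
$$\Pr(c\in U_{\rm in})\le\frac{w+1}{D^{w+2}},\qquad \Pr(U_{\rm in}\cap C\ne\emptyset)\le(w+1)\Big(\frac{2w}D+\frac K{D^{w+2}}\Big)=O(1/D).$$
The event $U_{\rm in}\cap C\neq\emptyset$ thus contributes $O(1/D)$ to (3). Consider a value of $\omega$ outside this event.

*Change of measure.* Let $\mathbb Q_0$ be the law of $X$ when only $U_{\rm far}$ is planted. It does not depend on the remaining randomness in $\omega$. Planting a further set $W$ multiplies the density by
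$$\Lambda_W=\prod_{c\in W}e^{-\mu R}(1+R)^{X_c}.$$
Write $\Lambda_{\rm in}$ and $\Lambda_{\rm nb}$ for the cases $W=U_{\rm in}$ and $W=U_{\rm nb}\setminus U_{\rm far}$. The second is a function of $X_C$.

Set $\Gamma=\mathbb E_{\mathbb Q_0}[\Lambda_{\rm in}\mid g(X),X_C]$. Observing $X_C$ together with $g(X)$ can only increase the Hellinger distance, so
$$\operatorname{Hel}^2(p_\omega,p^\circ)\le\mathbb E_{\mathbb Q_0}\big[\Lambda_{\rm nb}(\sqrt\Gamma-1)^2\big].$$

*Truncation.* Each of the two sets $W$ has at most $2wm$ cells. If its total count is at most $J$, then
$$\Lambda_W\le\lambda:=(1+R)^J=O(D^{1/J}).$$
When $W$ is planted, its total count exceeds $J$ with probability at most
$$\tau:=\big(2wm\mu(1+R)\big)^J=O(1/D).$$

We have $\mathbb E_{\mathbb Q_0}[\Gamma\mid X_C]=1$ and $(\sqrt\Gamma-1)^2\le\Gamma+1$. Hence the event that the neighboring count exceeds $J$ contributes at most $2\tau$.

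Next write $\Gamma=\Gamma_1+\Gamma_2$, splitting $\Lambda_{\rm in}$ according to whether the inner count is at most $J$ or larger. Then $\mathbb E_{\mathbb Q_0}[\Gamma_2\mid X_C]$ is a constant $\tau'\le\tau$. Under $\mathbb Q_0$, let $\Delta$ be the total variation distance between the conditional law of $X_{U_{\rm in}}$ given $(g(X),X_C)$ and its unconditional law. The truncated likelihood ratio lies in $[0,\lambda]$ and has mean $1-\tau'$. Thus $|\Gamma_1-(1-\tau')|\le\lambda\Delta$, and
$$(\sqrt\Gamma-1)^2\le2\Gamma_2+2(\Gamma_1-1)^2\le2\Gamma_2+4\tau^2+4\lambda^2\Delta^2.$$

Let $\mathsf I$ denote mutual information under $\mathbb Q_0$. Because $X_{U_{\rm in}}$ is independent of $X_C$, Pinsker's inequality gives $\mathbb E_{\mathbb Q_0}\Delta^2\le\frac12\mathsf I(X_{U_{\rm in}};g(X)\mid X_C)$. Using $\Lambda_{\rm nb}\le\lambda$ for the last term only, we obtain
$$\operatorname{Hel}^2(p_\omega,p^\circ)\le8\tau+2\lambda^3\,\mathsf I(X_{U_{\rm in}};g(X)\mid X_C).\tag{4}$$

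*Using the memory bound.* The last step is the argument behind Shearer's inequality (Chung et al. 1986). Order the cells outside $C$ and put
$$\iota_c=\mathsf I(X_c;g(X)\mid X_C,X_{<c}).$$
The chain rule gives $\sum_c\iota_c\le M\log2$. The coordinates of $X$ are independent, so conditioning on more of them can only increase the information between $X_c$ and $g(X)$. Hence
$$\mathsf I(X_W;g(X)\mid X_C)\le\sum_{c\in W}\iota_c\quad\text{for every }W\text{ disjoint from }C.$$
The numbers $\iota_c$ do not depend on the remaining randomness in $\omega$. Averaging over $U_{\rm in}$ therefore bounds the information in (4) by $(w+1)M/D^{w+2}$. Substituting into (3) and (2) proves the proposition. $\square$

**2.4.2. Simulating the Trajectory.** Draw $\omega$ uniformly, and set
$$L=\big\lfloor\sqrt{D/B}\,D^{-2/J}\big\rfloor,\qquad N_0=\lfloor\mu D|\mathcal S|/4\rfloor.$$
Because $4/J<\delta$, for large $n$ we have
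$$(L+1)N_0\ge\tfrac15D^{3/2-4/J}B^{-1/2}|\mathcal S|\ge N.\tag{5}$$
We may therefore give the learner $L+1$ segments of $N_0$ transitions, of which it ignores the surplus.

To simulate a segment, draw a fresh count vector $X$ under $\omega$. For each lever $(v,j,i)$, form a list with $X_{(v,j,i,o)}$ copies of each door $o$, and shuffle it uniformly. Given its length, the list is a sequence of independent draws from that lever's transition law. Run the behavior policy, reading the next entry of a list whenever its lever is pulled. All other transition probabilities are known and do not depend on $\omega$. If a list is exhausted, use an arbitrary door.

Extending each list by further independent draws would give an exact trajectory. The simulation thus agrees with an exact trajectory unless a list is exhausted. For admissible $\omega$, Proposition 1(1) and Lemma 1 show that a given lever is pulled at most $\mu D/2$ times in a segment, except with probability $\exp(-\Omega(\log^2n))$. Its list has at least $\mu D/2$ entries, except with probability $e^{-\mu D/8}$. A union bound over levers and segments shows that the simulation fails with probability $o(1)$.

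Add the shuffling randomness and the simulator's other coins to the tape $\rho$. Let $Z_b$ consist of the learner's state and the MDP state after segment $b$. Then
$$Z_b=g_b(Z_{b-1},X^b,\rho),$$
where $X^b$ is the count vector of segment $b$ and $g_b$ does not depend on $\omega$. The variable $Z_b$ has $M=O(BD^{w+1})$ bits.

**2.4.3. Summing the One-Step Bounds.** Let $k^*=Lw+1$, and define the shrinking intervals
$$I_b=[k^*-(L-b)w,\;k^*+(L-b)w]\quad(0\le b\le L),\qquad I_{L+1}=\{k^*\}.$$
They lie in $[1,K]$. Let $\omega^b$ agree with $\omega$ outside $I_b$ and have fresh uniform coordinates inside $I_b$. The *real* process draws $X^b$ under $\omega$. The *ideal* process draws $X^b$ under $\omega^b$. We apply Lemma 2 with $Z_0=(\omega,\omega^1,\dots,\omega^{L+1},\rho)$, taking $\mathbb Q$ to be the ideal law.

Let $1\le b\le L$. In the ideal process, $Z_{b-1}$ depends on $\omega$ only through the coordinates outside $I_{b-1}$. Conditionally on those coordinates, on $Z_{b-1}$, and on $\rho$, the coordinates inside $I_{b-1}$ remain independent and uniform. The interval $I_{b-1}$ extends $I_b$ by $w$ on each side, so Proposition 2 applies. Segment $b$ therefore contributes $O(LBD^{3/J-1})$ to $\eta$.

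In the last segment, the means under $\omega$ and $\omega^{L+1}$ differ in at most $2(w+1)m$ cells. Each such count can be coupled to agree except with probability $\mu R$. Since $\operatorname{Hel}^2$ is at most twice the total variation distance, this segment contributes $O(\mu R)$. Consequently,
$$\eta=O\big(L^2BD^{3/J-1}+\mu R\big)=O(D^{-1/J}).$$
By Lemma 2, the real and ideal joint laws of $\omega$ and the output are at total variation distance $o(1)$.

**2.4.4. Failure of the Output.** In the ideal process, $\omega_{k^*}$ is never used. It is thus uniform given the output and all other coordinates.

Suppose that $\omega$ is admissible and $\hat Q$ is $H/3$-accurate. Among the words $(s,\sigma_{k^*-1},\dots,\sigma_{k^*-w+1})$ with $s\in[D]$, only the one with $s=\sigma_{k^*}$ is on the path. By Proposition 1(2), its entrance is the unique maximizer of $\max_a\hat Q(\cdot,a)$ among these $D$ entrances. The output and the other coordinates then determine $\sigma_{k^*}$. In the ideal process, this event has probability at most $1/D$.

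Now let $\pi$ be the output policy. Let $\alpha_j(i)$ be the probability that an attempt by $\pi$ in room $z_{k^*}$ with $j$ lives pulls lever $i$. For each $j$, fewer than $R$ indices satisfy $\alpha_j(i)>1/R$. Because $i_{k^*}$ is independent of $(\pi,z_{k^*})$, with probability at least $1-mR/D$ we have $\alpha_j(i_{k^*})\le1/R$ for all $j$.

On this event, and for admissible $\omega$, each attempt produces the door $\sigma_{k^*-w}$ with probability at most $3/D$. The expected number of attempts before leaving the room is at most $1+m/q$. Hence $\pi$ leaves through that door with probability $O(R^{-1/2})$. Every other exit has value $o(H)$ by Proposition 1(2). It follows that $V^\pi(e(z_{k^*}))=o(H)$, so $\pi$ is not $H/3$-optimal.

Therefore, the probability that $\omega$ is admissible and either output succeeds is $o(1)$ in the ideal process. By Sections 2.4.2 and 2.4.3, the same holds for the true trajectory. Since $\omega$ is admissible with probability $1-o(1)$, some admissible $\omega$ has success probability $o(1)$. $\square$

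### 2.5. Proofs of Theorem 1(1) and Theorem 1(3)

The bounds on $|\mathcal S|$ and $H$ follow from the definitions in Section 2.1.

Call $n|\mathcal S||\mathcal A|$ consecutive transitions a *round*. By Proposition 1(1), each possible transition $y$ satisfies
$$n|\mathcal S||\mathcal A|\,\nu(y)\ge\frac n{9D}\ge\frac{\log^4n}9.$$
Apply Lemma 1 to every transition and every state-action pair. Except with probability $\exp(-\Omega(\log^2n))$, the empirical kernel of a round satisfies
$$e^{-\xi}P\le\hat P\le e^{\xi}P,\qquad\xi=3(\log n)^{-1/2}.\tag{6}$$

**2.5.1. Certainty Equivalence.** On the event (6), Proposition 1(3) gives $\sup_\pi\|V^\pi_{\hat P}-V^\pi_P\|_\infty=o(H)$. The two optimal value functions therefore differ by $o(H)$, and every optimal policy of $\hat P$ is $o(H)$-optimal for $P$. Each row of $\hat P$ is within total variation distance $\xi$ of the corresponding row of $P$. Hence the optimal $Q$-functions also differ by $o(H)$. $\square$

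**2.5.2. A Learner That Attains the Tradeoff.** The learner finds some rooms of the path at random and then extends them in parallel. This is the sampling idea of Ullman and Yannakakis (1991).

To *monitor* a room for one round, the learner counts the occurrences of its $D^2$ cells with $m$ lives. This takes $O(D^2\log n)$ bits. On the event (6), a planted cell has empirical probability at least $R/(4D)$, and every other cell has empirical probability at most $2/D$. Monitoring therefore reveals whether the room has a planted cell, and which one it is.

Let $r=\lceil\sqrt{n/B}\rceil$. In each of the first $r$ rounds, the learner draws $\lfloor BD/\log^2n\rfloor$ independent uniform pairs from $[D]^2$. It monitors all rooms whose first two symbols form one of these pairs. This takes $O(BD^{w+1}/\log n)$ bits. The rooms $z_1,\dots,z_K$ begin with distinct pairs, so $r$ given consecutive rooms of the path are all missed with probability at most
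$$(1-r/D^2)^{r\lfloor BD/\log^2n\rfloor}\le\exp\Big(-\frac{r^2B}{2D\log^2n}\Big)\le\exp\big(-\tfrac12\log^2n\big).$$
With probability $1-o(1)$, every such stretch thus contains a discovered room.

In each of the next $r$ rounds, the learner monitors the $D$ predecessors of $z_0$ and of every discovered room. This takes $O(KD^3\log n)$ bits. If $z_k$ is known before a round and $k<K$, then $z_{k+1}$ is known after it. At the end, all planted cells are known, and hence so is $P$.

Both memory requirements, and the list of discovered cells, fit in $B|\mathcal S||\mathcal A|$ bits for large $n$. The number of rounds is $2r\le4\sqrt{n/B}$, and (6) holds in all of them with probability $1-o(1)$. $\square$

## 3. Applications in RL

### 3.1. Model-Free Control

Definition 1 includes every finite-precision implementation of Algorithm (1), with any operator and any step sizes. Auxiliary vectors may be counted as part of the iterate. The definition therefore also covers eligibility traces, target tables, momentum, iterate averaging, and variance reduction.

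**Corollary 1.** *For every $\delta\in(0,1/2)$, there are arbitrarily large horizons $H$ and families of MDPs with three actions and $H^{O(1)}$ states, satisfying Assumption 1, for which the following hold.*

*(1) Certainty equivalence reaches accuracy $\delta H$ with probability at least $1-\delta$ from at most $H^{2/3+\delta}$ samples per pair.*

*(2) Every learner with at most $H^{\delta/2}$ bits and $H^{1-\delta}$ samples per pair fails to reach accuracy $H/3$ on some member, with probability at least $1-\delta$.*

*Both statements apply to the $Q$-function and to the policy.*

**Proof.** From $H\ge n^{3/2-\delta}$ we get $n\le H^{2/3+\delta}$. Take $B=H^{\delta/2}\le n$. From $H\le n^{3/2}$ we get $n^{3/2-\delta}/\sqrt B\ge H^{1-2\delta/3-\delta/4}\ge H^{1-\delta}$. Now apply Theorem 1. $\square$

At accuracy proportional to $H$, the worst-case rate $H^3/\epsilon^2$ is of order $H$. A model-free learner thus pays nearly the worst-case rate on these instances, although certainty equivalence solves them much sooner without knowing their structure.

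### 3.2. Q-Learning with Experience Replay

In $Q$-learning with full replay, all observed transitions are stored. The updates use independent uniform draws from this buffer.

**Corollary 2.** *In the setting of Theorem 1, let the trajectory have $n|\mathcal S||\mathcal A|$ transitions.*

*(1) With full replay, suitable step sizes, and sufficiently many updates, $Q$-learning is $2\delta H$-accurate with probability at least $1-2\delta$ on every member of $\mathcal M$. Its buffer takes $O(n\log n)$ bits per pair.*

*(2) A learner that is $H/3$-accurate with probability greater than $\delta$ on every member of $\mathcal M$ uses more than $n^{1-2\delta}$ bits per pair.*

**Proof.** We use Chen et al. (2023, Theorem 1(3)). Suppose that $F(\cdot,y)$ is uniformly Lipschitz, the expected operator is a contraction, and $\{Y_t\}$ is a finite irreducible aperiodic chain. Then Algorithm (1) converges in mean square to the fixed point under suitable polynomially diminishing step sizes.

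Condition on a buffer satisfying (6). The replayed samples are independent with finite support, and the $Q$-learning operator is $2$-Lipschitz in $\|\cdot\|_\infty$. Its expectation is $Q\mapsto Q+\hat{\mathcal K}(\hat{\mathcal H}(Q)-Q)$. Here $\hat{\mathcal H}$ is the Bellman operator of $\hat P$, and $\hat{\mathcal K}$ is the diagonal matrix of pair frequencies in the buffer, all of which are positive. This map is an $\ell_\infty$-contraction whose fixed point is the certainty equivalence estimate. Part (1) now follows from Section 2.5.1.

Part (2) is Theorem 1(2) with $B=n^{1-2\delta}$. $\square$

## 4. Conclusion

We have shown that bounded memory can cost a polynomial factor in samples in ordinary tabular MDPs, under a fixed behavior policy with constant mixing time and good coverage. On our family, the sample size per pair with $B$ bits per pair is $n^{3/2}/\sqrt B$, up to a factor $4n^{\delta}$. No choice of operator or step sizes in a finite-precision SA recursion with nearly linear memory removes this gap, whereas experience replay does. The exponent $3/2$ is exact for this family. Whether other MDPs force a larger gap remains open.

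## Appendix A. Proof of Proposition 1

**Part (1).** From every state, the behavior chain moves to $\bot$ with probability at least $1/3$. Coupling the resets gives the mixing bound, and the stationary distribution $\kappa$ satisfies $\kappa(\bot)\ge1/3$. Every other state has $\kappa(s)\ge\frac13\cdot\frac23\cdot\frac1{|\mathcal S|}$, which gives the coverage bound.

A possible transition from a state other than $\bot$ has conditional probability at least $1/(2D)$. A possible transition from $\bot$ has $\nu(y)\ge1/(9|\mathcal S|)$. The lower bound on $\nu$ follows.

Let $\kappa_{\rm lev}$, $\kappa_{\rm root}$, and $\kappa_{\rm door}$ be the largest stationary probabilities of a lever, a root, and a door state. The flow from $\bot$ into any other state is at most $1/|\mathcal S|$. Each action at a tree node carries one third of that node's mass, and at most $(m+2)D$ door states lead to a given root. The balance equations therefore give
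$$\kappa_{\rm lev}\le\frac1{2|\mathcal S|}+3^{-\log_2D}\kappa_{\rm root},\qquad\kappa_{\rm root}\le\frac1{|\mathcal S|}+(m+2)D\kappa_{\rm door},\qquad\kappa_{\rm door}\le\frac1{|\mathcal S|}+(1+R)\kappa_{\rm lev}.$$
Since $3^{-\log_2D}DR\le R/\sqrt D=o(1)$, these imply $\kappa_{\rm lev}\le1/|\mathcal S|$.

**Part (2), on the path.** In room $z_k$, always pull lever $i_k$, and retry until the door $\sigma_{k-w}$ appears. Each attempt succeeds with probability $(1+R)/(D+R)\ge R/D$. A given life is lost before a success with probability at most $qD/R=R^{-1/2}$. All $m$ lives are lost with probability at most $R^{-m/2}=1/D$. The expected time in the room is at most $(1+\log_2D)D/R$. Using $1-\gamma^T\le T/H$ and staying at the goal, we obtain
$$\frac{V^*(e(z_k))}H\ge1-\frac KD-\frac{1+\log_2D}R=1-o(1).$$

**Part (2), off the path.** We prove the bound for every kernel $P'$ with $P/2\le P'\le2P$, because part (3) needs this. Let $\bar V=V^*_{P'}/H$ and $\theta=6m/\sqrt R$.

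Consider any policy started at the entrance of a room that is not on the path. Each retry costs a life with probability at least $q/2$, so the expected number of attempts is at most $1+2m/q\le3m/q$. Each attempt produces a specified door with probability at most $2/D$. Hence the policy leaves through a specified door with probability at most $\theta$.

Let $\ell(v)$ be the length of the longest suffix of $v$ that occurs as a contiguous substring of $\sigma_K\sigma_{K-1}\cdots\sigma_{1-w}$. Define
$$\psi(v)=\theta^{\,w-\max\{\ell(v),1\}}.$$
Thus $\psi=1$ on the path and $\psi\le\theta$ elsewhere. Because the symbols are distinct, at most one door $o$ has $\ell(v\circ o)\ge2$. That door satisfies $\psi(v\circ o)\le\psi(v)/\theta$, and every other door satisfies $\psi(v\circ o)=\theta^{w-1}$.

Let $\Xi\ge0$ be the smallest number such that
$$\bar V(e(v))\le\psi(v)+\Xi\ \text{ for all }v,\qquad\bar V(\bot)\le\theta^{w-1}+\Xi.$$
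The constraints for words on the path hold automatically. For any other word, no reward is collected in the room, and leaving it takes at least one step. Therefore
$$\bar V(e(v))\le\theta\cdot\frac{\psi(v)}\theta+\theta^{w-1}+\gamma\Xi.\tag{7}$$

Every state $s$ of room $v$ satisfies $\bar V(s)\le\psi(v)/\theta+\Xi$. The fraction of words with $\ell(v)=\ell$ is at most $(K+w)D^{-\ell}$. The average of $\psi$ over all words is thus at most
$$\theta^{w-1}+\sum_{\ell=2}^w(K+w)D^{-\ell}\theta^{w-\ell}\le2\theta^{w-1}.$$
Under the uniform restart law, the goal has probability at most $\theta^{w-2}$. The restart law under $P'$ is at most twice the uniform one, so
$$\bar V(\bot)\le6\theta^{w-2}+\gamma\Xi.\tag{8}$$

Inequalities (7) and (8) give $\Xi\le6\theta^{w-2}+\gamma\Xi$. Since $H\le D^{3/2}$ and $\theta^{w-2}=O(D^{-2})$, we conclude that $\Xi=O(D^{-1/2})$. Hence $\bar V\le\zeta$ at $\bot$ and at every entrance off the path, for some $\zeta=\theta+O(D^{-1/2})=o(1)$ that does not depend on $P'$.

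**Part (3).** The argument is an entrywise perturbation bound in the spirit of O'Cinneide (1993). Fix $\pi$, and kill the process with probability $1-\gamma$ before each transition. Then $V^\pi(s)/H$ is the probability of being killed at the goal.

Started inside a room, the process is eventually killed in that room, or it leaves to $\bot$ or through a door. Call the distribution of this outcome the *exit law*. An attempt uses at most two nondeterministic transitions of the kernel, namely a lever and a retry. The probability of each outcome of an attempt therefore changes by a factor in $[e^{-2\xi},e^{2\xi}]$ when $P$ is replaced by $P'$.

With a fixed number of lives, attempts are repeated independently until an outcome other than a return to the same root occurs. The law of that final outcome is obtained by normalizing, so its probabilities change by a factor in $[e^{-4\xi},e^{4\xi}]$. There are at most $m$ lives and one initial partial attempt. Hence all exit probabilities change by a factor in $[1/\beta,\beta]$, where $\beta=e^{(4m+2)\xi}$.

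Let $f_l$ be the probability that, from $e(z_l)$, the outcome is not the door to $z_{l-1}$. Let $\chi$ be the probability, from the goal, of being killed before the first reset. It is the same under both kernels. By the off-path bound,
$$0\le\frac{V_P^\pi(e(z_k))}H-\chi\prod_{l\le k}(1-f_l)\le\zeta.$$
The same holds under $P'$ with probabilities $f'_l\in[f_l/\beta,\beta f_l]$.

The function $t\mapsto1-\prod_l(1-tf_l)$ is concave on $[0,1]$ and vanishes at zero. Therefore
$$1-\prod_l(1-f'_l)\ge\beta^{-1}\Big(1-\prod_l(1-f_l)\Big).$$
The same inequality holds with the kernels exchanged, so the two products differ by at most $1-1/\beta=O(\xi)$.

The normalized values thus differ by at most $O(\xi)+\zeta$ at $\bot$ and at every entrance. From any other state, the two exit laws are within total variation distance $O(\xi)$, which extends the bound to all states. $\square$

## Appendix B. Proofs of the Lemmas

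**Proof of Lemma 1.** Since $\nu(E)>0$, Proposition 1(1) gives $\nu(E)\ge|\mathcal S|^{-2}$. Choose an integer $t_0=O(\log n)$ with $(2/3)^{t_0-1}\le|\mathcal S|^{-3}$. Discard the first $t_0$ times, and split the others into residue classes modulo $t_0$.

Within a class, each indicator $\mathbf 1\{Y_t\in E\}$ has conditional mean $(1\pm1/|\mathcal S|)\nu(E)$ given the earlier ones. The class total is therefore stochastically between two binomial variables, each with mean $\Omega(\log^3n)$. By the Chernoff bound, its relative error is at most $\frac12(\log n)^{-1/2}$, except with probability $\exp(-\Omega(\log^2n))$. Take a union bound over the classes. The discarded times change the count by $O(\log n)$, which is negligible compared with $(\log n)^{-1/2}N\nu(E)$. $\square$

**Proof of Lemma 2.** We may assume that $0<\eta<1$. Write $h_b=\operatorname{Hel}^2(p_b,q_b)$, which is a function of the past, and let $s=\eta^{2/3}$. Define a law $\mathbb P'$ whose conditional law $p'_b$ equals $p_b$ as long as $h_1+\dots+h_b\le s$, and equals $q_b$ afterward.

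Let $a_b=\sum_z\sqrt{p'_b(z)q_b(z)}=1-\frac12\operatorname{Hel}^2(p'_b,q_b)$. Along every path, $\prod_ba_b\ge1-s/2$. The Hellinger affinity of $\mathbb P'$ and $\mathbb Q$ equals the expectation of $\prod_ba_b$ under the process with conditional laws $\sqrt{p'_bq_b}/a_b$. It is therefore at least $1-s/2$, which implies $\|\mathbb P'-\mathbb Q\|_{\rm TV}\le\sqrt s$.

The laws $\mathbb P$ and $\mathbb P'$ agree on the event $\{\sum_bh_b\le s\}$. By Markov's inequality, its complement has $\mathbb Q$-probability at most $\eta/s$, and hence $\mathbb P'$-probability at most $\eta/s+\sqrt s$. Thus $\|\mathbb P-\mathbb Q\|_{\rm TV}\le\eta/s+2\sqrt s=3\eta^{1/3}$. $\square$

## References

Andoni A, McGregor A, Onak K, Panigrahy R (2008) Better bounds for frequency moments in random-order streams. arXiv:0808.2222.

Azar MG, Munos R, Kappen HJ (2013) Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learn.* 91:325–349.

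Braverman M, Garg A, Ma T, Nguyen HL, Woodruff DP (2016) Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proc. STOC.*

Bresler G, Jain P, Nagaraj D, Netrapalli P, Wu X (2020) Least squares regression with Markovian data: Fundamental limits and algorithms. arXiv:2006.08916.

Chakrabarti A, Cormode G, McGregor A (2008) Robust lower bounds for communication and stream computation. *Proc. STOC.*

Chen Z, Maguluri ST, Shakkottai S, Shanmugam K (2023) A Lyapunov theory for finite-sample guarantees of Markovian stochastic approximation. *Oper. Res.*, doi:10.1287/opre.2022.0249.

Chung FRK, Graham RL, Frankl P, Shearer JB (1986) Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43:23–37.

Crouch M, McGregor A, Valiant G, Woodruff DP (2016) Stochastic streams: Sample complexity vs. space complexity. *Proc. ESA.*

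Efron B, Stein C (1981) The jackknife estimate of variance. *Ann. Statist.* 9:586–596.

Jayram TS (2009) Hellinger strikes back: A note on the multi-party information complexity of AND. *Proc. APPROX-RANDOM.*

Jin Y, Karmarkar I, Sidford A, Wang J (2024) Truncated variance reduced value iteration. arXiv:2405.12952.

Kearns M, Singh S (1998) Finite-sample convergence rates for Q-learning and indirect algorithms. *Adv. Neural Inform. Processing Systems* 11.

Khamaru K, Xia E, Wainwright MJ, Jordan MI (2021) Instance-optimality in optimal value estimation: Adaptivity via variance-reduced Q-learning. arXiv:2106.14352.

Li G, Cai C, Chen Y, Wei Y, Chi Y (2021) Is Q-learning minimax optimal? A tight sample complexity analysis. arXiv:2102.06548.

Li G, Wei Y, Chi Y, Gu Y, Chen Y (2020a) Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Adv. Neural Inform. Processing Systems* 33.

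Li G, Wei Y, Chi Y, Gu Y, Chen Y (2020b) Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. *Adv. Neural Inform. Processing Systems* 33.

Lin LJ (1992) Self-improving reactive agents based on reinforcement learning, planning and teaching. *Machine Learn.* 8:293–321.

Lovett S, Zhang J (2023) Streaming lower bounds and asymmetric set-disjointness. *Proc. FOCS.*

Mou W, Khamaru K, Wainwright MJ, Bartlett PL, Jordan MI (2022) Optimal variance-reduced stochastic approximation in Banach spaces. arXiv:2201.08518.

Nisan N, Wigderson A (1993) Rounds in communication complexity revisited. *SIAM J. Comput.* 22:211–219.

O'Cinneide CA (1993) Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65:109–120.

*Optimal model-free sample complexity for time-homogeneous MDPs* (2026) arXiv:2612.20059.

Raz R (2016) Fast learning requires good memory: A time-space lower bound for parity learning. *Proc. FOCS.*

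Shamir O (2014) Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Adv. Neural Inform. Processing Systems* 27.

Steele JM (1986) An Efron–Stein inequality for nonsymmetric statistics. *Ann. Statist.* 14:753–758.

Strehl AL, Li L, Wiewiora E, Langford J, Littman ML (2006) PAC model-free reinforcement learning. *Proc. ICML.*

Sun W, Jiang N, Krishnamurthy A, Agarwal A, Langford J (2019) Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *Proc. COLT.*

Szlak L, Shamir O (2021) Convergence results for Q-learning with experience replay. arXiv:2112.04213.

Tu S, Recht B (2019) The gap between model-based and model-free methods on the linear quadratic regulator: An asymptotic viewpoint. *Proc. COLT.*

Ullman JD, Yannakakis M (1991) High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* 20:100–125.

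Zurek M, Chen Y (2026) Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786.
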